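# On the rate at which subgradient descent follows the subgradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the iterates of the subgradient method approach the subgradient flow as the step size $\gamma$ tends to zero. For every piecewise analytic objective, and every initial point from which the flow is unique, we prove that the error on a bounded time interval is $O(\gamma^\theta)$ for some $\theta>0$. We assume no weak convexity, and nothing about how the kinks meet each other or the trajectory. The theorem therefore applies to ReLU networks of any depth on any finite data set. It extends to backpropagation, stochastic subgradients and varying step sizes. The proof recovers, one Taylor coefficient at a time, an exact analytic trajectory from the chattering iterates. We also show that semialgebraicity cannot replace piecewise analyticity: for every $n$, there is a semialgebraic function of two variables for which the error exceeds the reciprocal of the $n$-fold logarithm of $1/\gamma$.

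**Keywords.** Subgradient method, subgradient flow, discretization error, piecewise analytic functions, ReLU networks

## 1. Introduction

This paper compares the subgradient method for a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$,
$$x_{k+1}=x_k-\gamma v_k,\qquad v_k\in\partial f(x_k),\tag{1}$$
with its continuous-time model
$$\dot{\mathsf x}(t)\in-\partial f(\mathsf x(t)).\tag{2}$$
Here $\partial f$ is the Clarke subdifferential.

Many results on nonsmooth optimization and neural network training are proved for (2). They are transferred to (1) by a compactness argument [2, 6], which does not say how small $\gamma$ must be. Error bounds are classical when $f$ is weakly convex, or when the trajectory crosses one kink at a time, transversally [8, 9]. The loss of a ReLU network need not satisfy either condition. It has concave kinks, which amplify errors. It also has convex kinks, along which open sets of trajectories can slide into intersections of many kinks. For deep networks these intersections may be singular.

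Chzhen and Schechtman [5] recently showed that, for semialgebraic $f$, the iterates locally shadow a Riemannian gradient descent on the strata of a stratification. From this they obtain polynomial rates for a measure of stationarity. Their bound on the number of changes of stratum grows as $\gamma\to0$, and successive pieces are joined only through function values. Their analysis thus leaves open whether the whole path follows (2) at a polynomial rate.

We study this question when (2) has a unique solution from the initial point. Our contributions are as follows.

- For every piecewise analytic function, uniqueness implies a polynomial rate (Theorem 1). No condition is imposed on the geometry of the kinks.
- For semialgebraic functions this implication fails, already in the plane, and convergence can be slower than any prescribed iterated logarithm (Theorem 2). The polynomial stationarity rates of [5] therefore have no counterpart for paths in that class.
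- Without any uniqueness assumption, we show that an approximate trajectory leaving a given point follows, at some scale and to high order, one of finitely many exact analytic trajectories (Proposition 3.2). This is the main step toward Theorem 1.

Section 2 states the results and Section 3 proves Theorem 1. Section 4 treats the discrete algorithms. Section 5 contains one deferred lemma and the proof of Theorem 2.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\log^{(n)}$ for the $n$-fold logarithm. Constants $C$ may change from line to line. Germs are taken at $t=0$, and $\operatorname{ord}\phi$ is the order of vanishing of $\phi$. We use two standard facts.

**(F1)** A scalar or vector meromorphic germ satisfies $t|\dot\phi|=O(|\phi|)$ as $t\downarrow0$. If $\phi=O(t^k)$ along some sequence $t\downarrow0$, then $\operatorname{ord}\phi\ge k$. If $\phi=o(t^k)$ along such a sequence, then $\operatorname{ord}\phi\ge k+1$.

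**(F2)** On each side of any point, a nonnegative continuous subanalytic function of one variable is locally either zero or comparable to a power of the distance to that point [3].

## 2. Assumptions and summary of main results

**Assumption 1.** There are real analytic functions $f_1,\dots,f_m$ on $\mathbb R^d$ and closed subanalytic sets $S_1,\dots,S_m$ covering $\mathbb R^d$ such that $f=f_i$ on $S_i$.

Such a function is locally Lipschitz. We associate with it the field
$$D(x)=\operatorname{conv}\{\nabla f_i(x):x\in S_i\}.$$
For $\delta\ge0$, a *$\delta$-trajectory* is an absolutely continuous curve with
$$-\dot x(t)\in\operatorname{conv}D\big(B(x(t),\delta)\big)\quad\text{for almost every }t.$$
A *trajectory* is a $0$-trajectory. The field $D$ is upper semicontinuous with nonempty compact convex values. Hence trajectories exist locally from every point, and uniform limits of trajectories are trajectories [1].

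**Assumption 2.** The curve $\mathsf x:[0,T]\to\mathbb R^d$ is a trajectory, and every trajectory on an interval $[0,T']\subset[0,T]$ that starts at $\mathsf x(0)$ is a restriction of $\mathsf x$.

Uniqueness is required from this one initial point only.

### 2.1. Examples

**Example 2.1 (Clarke subgradients).** Let $f$ be continuous with $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$, where the $f_i$ are analytic. On a connected set where all differences $f_i-f_j$ have constant sign, $f$ agrees with a single $f_i$. The sets $\{f=f_i\}$ are therefore semianalytic. Taking for $S_i$ the closure of the interior of $\{f=f_i\}$ gives Assumption 1 with $D=\partial f$ [16, Section 4.3].

**Example 2.2 (Neural networks).** Consider a network made of analytic layers, ReLU or leaky ReLU activations and max-pooling, with an analytic loss on a finite data set. Let $i$ range over the activation patterns of the whole data set, and let $f_i$ be the loss with pattern $i$ frozen. Example 2.1 applies. One may instead take for $S_i$ the closure of the set of parameters that produce pattern $i$, under a fixed rule for ties. Then $D$ is a conservative field in the sense of [4], and it contains the output of backpropagation.

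### 2.2. Main results

**Theorem 1.** *Under Assumptions 1 and 2, there are $\theta,C,\delta_0>0$ with the following property. If $\delta\le\delta_0$, $T'\le T$, and $x$ is a $\delta$-trajectory on $[0,T']$ with $|x(0)-\mathsf x(0)|\le\delta$, then*
$$|x(t)-\mathsf x(t)|\le C\delta^\theta\qquad\text{for all }t\in[0,T'].$$

Since every trajectory is a $\delta$-trajectory, the conclusion implies Assumption 2. Uniqueness and Hölder stability are thus equivalent in this class.

**Corollary 2.3.** *Under Assumptions 1 and 2, for all small $\gamma$, every sequence $x_{k+1}\in x_k-\gamma D(x_k)$ with $|x_1-\mathsf x(0)|\le\gamma$ satisfies*
$$\max_{k\le T/\gamma}|x_{k+1}-\mathsf x(k\gamma)|\le C\gamma^\theta .$$

The iterates are not assumed to be bounded. The exponent must depend on $f$, as the following example shows.

**Example 2.4.** Let $f(s,y)=-s-\max(0,y+s^q)$ with $q\ge3$ odd. The unique trajectory from $(-1,0)$ on $[0,1]$ is $(t-1,0)$. Start (1) at $(-1,\gamma)$. Once $s>-\gamma^{1/q}$, every step increases $y$ by $\gamma$. The error at time $1$ is at least $\gamma^{1/q}-O(\gamma)$, so $\theta\le1/q$.

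For semialgebraic functions there may be no exponent at all.

**Theorem 2.** *For every $n\ge1$ there are a locally Lipschitz semialgebraic function $f:\mathbb R^2\to\mathbb R$ and a point $x_1$ such that:*

1. *the solution $\mathsf x$ of (2) from $x_1$ is unique, and every solution that starts near $x_1$ lies on the axis $\mathbb R\times\{0\}$ for $t\ge1/2$;*
2. *for every small $\gamma$, some sequence (1) started at $x_1$ satisfies, with $K=\lfloor1/\gamma\rfloor$,*
$$|x_{K+1}-\mathsf x(K\gamma)|\ \ge\ \operatorname{dist}\big(x_{K+1},\mathbb R\times\{0\}\big)\ \ge\ \frac1{\log^{(n)}(1/\gamma)} .$$

### 2.3. Further discussion and related works

**Discretization error.** For one-sided Lipschitz inclusions, which include subgradient flows of weakly convex functions, the Euler method has error $O(\sqrt\gamma)$ [8, 9]. For convex piecewise linear functions, the error is linear in the cumulative perturbation [17]. For neural networks, Elkabetz and Cohen [10] bound it through the Hessian along the flow, and Li, Zhou and Yan [15] expand it region by region along a reference trajectory. Theorem 1 allows tangential contact, sliding and singular intersections, in the presence of concave kinks.

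**Stratification methods.** The closest works in spirit are [5] and the diameter bound of Lai and Song [14]. Both cover all locally Lipschitz semialgebraic functions, and neither compares the iterates with a solution of (2). Our Lemma 3.1 adapts the strata selection of [5], which assigns to a stratum the times between a first and a last close approach.

**Exact trajectories.** Do, Jentzen and Kuckuck [7] prove non-oscillation of gradient trajectories of definable $C^1$ functions. They also report a manuscript that does so for Clarke trajectories in polynomially bounded structures. We therefore do not claim finiteness of the number of switches of an exact trajectory as new. We need a statement that survives perturbation with polynomial loss, and Theorem 2 shows that non-oscillation does not suffice for this.

Order-by-order expansion is a standard way to exclude infinite switching in complementarity systems [18]. Our Lyapunov functions are modeled on the control function of Kurdyka, Mostowski and Parusiński [13] and on energies in self-similar variables [11].

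**What is not proved.** The constants depend on the trajectory and are not effective. If the flow branches, Theorem 1 applies up to and including the first branching time. We do not know whether, after that time and under Assumption 1 alone, the iterates stay polynomially close to the set of all trajectories.

## 3. Proof of Theorem 1

The difficulty is at the points where the set of active pieces changes. An approximate trajectory may leave such a point along a route that no exact trajectory appears to take. We show that any route followed over enough scales is in fact taken by an exact trajectory. The argument has four parts.

1. We average out the chattering. This gives a curve along which all pieces in use have nearly the same value and the same rate of change (Section 3.1).
2. We show that, near an analytic curve, each set of pieces prescribes the velocity up to a small error (Section 3.3).
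3. A Lyapunov argument then produces the Taylor coefficients of the curve one by one. The resulting series converges to an exact trajectory (Sections 3.4 and 3.5).
4. We show that uniqueness forces a one-sided Lipschitz estimate between changes of active pieces, and we combine the estimates (Section 3.6).

### 3.1. Removing the chattering

**Lemma 3.1.** *For every ball $\mathcal K$ there is $C$ with the following property. Let $0<\delta<1$, let $x:[0,s]\to\mathcal K$ be a $\delta$-trajectory with $s\le1$, and put $\eta=C\delta^{1/(2m+2)}$. There are $C$-Lipschitz piecewise affine maps $\tilde x$ and $F$, with $|\tilde x-x|\le\eta$, and piecewise constant nonempty sets $I(t)\subset\{1,\dots,m\}$, such that, outside a set of times of measure at most $\eta$,*
$$\operatorname{dist}(\tilde x,S_i)+|f_i(\tilde x)-F|+\Big|\frac{d}{dt}\big(f_i(\tilde x)-F\big)\Big|\le\eta\qquad\text{for all }i\in I(t),\tag{3}$$
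$$\operatorname{dist}\big(-\dot{\tilde x},\ \operatorname{conv}\{\nabla f_i(\tilde x):i\in I(t)\}\big)\le\eta .\tag{4}$$

*Proof.* Let $A(t)=\{i:\operatorname{dist}(x(t),S_i)\le\delta\}$ and $w_i(t)=|f_i(x(t))-f(x(t))|$. For some $L$ depending on $\mathcal K$, each $w_i$ is $L$-Lipschitz, and $w_i(t)\le L\delta$ when $i\in A(t)$. For an interval $J=[a,b]$, set
$$A(J)=\bigcup_{t\in J}A(t),\qquad \operatorname{cost}(J)=\max_{i\in A(J)}\big(w_i(a)+w_i(b)\big).$$
Put $r=\delta^{1/(m+1)}$. We claim that, for $1\le j\le m$, an interval with $|J|\le r^j$ and $\#A(J)\le m+1-j$ has a partition of total cost at most $C_jr^{j+1}$.

For $j=m$, the set $A(t)$ is a fixed singleton and $\operatorname{cost}(J)\le2L\delta$. For $j<m$, consider
$$Z=\{t\in J:w_i(t)\le3Lr^{j+1}\text{ for all }i\in A(J)\}.$$
If $Z\neq\emptyset$, use $[\min Z,\max Z]$ as one block. Its cost is at most $6Lr^{j+1}$. Cut the rest of $J$ into at most $3/r$ intervals $J'$ of length at most $r^{j+1}$. Each $J'$ contains a time outside $Z$, so some $i\in A(J)$ has $w_i>2Lr^{j+1}>L\delta$ throughout $J'$. Thus $\#A(J')<\#A(J)$. Downward induction gives the claim, with $C_j=6L+3C_{j+1}$.

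It follows that $[0,s]$ has a partition of mesh at most $r$ and total cost $O(r)$. Let $\tilde x$ and $F$ interpolate $x$ and $f\circ x$ at its nodes, and let $I(t)=A(J)$ on the block $J$. Averaging $\dot x$ over $J$ gives (4) with error $O(r)$. The first two terms of (3) are $O(r)$, and the third is at most $\operatorname{cost}(J)/|J|+O(r)$. Finally, the blocks with $\operatorname{cost}(J)>\sqrt r\,|J|$ have total length $O(\sqrt r)$. ∎

We call a time *good* if (3) and (4) hold, and we call $I(t)$ the *mode* at that time.

### 3.2. The local statement

For $p\in\mathbb R^d$, let $\mathcal A(p)$ be the set of analytic germs $c$ with $c(0)=p$ such that, for some nonempty $I$, the function
$$\omega_I(c,t)=\sum_{i\in I}\operatorname{dist}(c(t),S_i)+\operatorname{dist}\big(-\dot c(t),\operatorname{conv}\{\nabla f_i(c(t)):i\in I\}\big)$$
vanishes for small $t\ge0$. These germs are trajectories.

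The set $\mathcal A(p)$ is finite. Indeed, suppose that $c$ and $\bar c$ correspond to the same $I$. Taylor's formula for the $f_i$, $i\in I$, shows that both $\langle\dot c,\bar c-c\rangle$ and $\langle\dot{\bar c},\bar c-c\rangle$ equal $f(c)-f(\bar c)+O(|c-\bar c|^2)$. Gronwall's lemma gives $c=\bar c$.

**Proposition 3.2.** *Under Assumption 1, for every $p$ there are $C_0>0$ and an integer $N\ge2$ with the following property. Let*
$$1/N\ge s_0>s_1>\dots>s_N>0,\qquad s_{j+1}\le s_j^2,\qquad\delta=s_N^N .$$
*For every $\delta$-trajectory $x$ on $[0,s_0]$ with $|x(0)-p|\le\delta$, there are $j<N$ and $c\in\mathcal A(p)$ such that*
$$\sup_{[0,s_j]}|x-c|\le C_0\,s_{j+1}.$$

We take $C_0=2L+1$, where $L$ bounds $D$ on $B(p,1)$, and argue by contradiction. **Until the proof is completed in Section 3.5, we fix a counterexample for each $N\geq 2$** and apply Lemma 3.1 to it. We omit $N$ from the notation and pass to subsequences freely. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform on the time interval under consideration. We use three conventions.

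- A quantity is *negligible* if it is $O(s_N^k)$ for every $k$. We write $\varepsilon$ for any such quantity. The number $\eta$ of Lemma 3.1 is negligible. Every derivative that we integrate is bounded by a fixed power of $1/s_N$, so the times that are not good contribute only $\varepsilon$.
- An interval $[s_{j'},s_j]$ is *wide* if $j'-j\to\infty$. If $[a,b]$ is wide, then $[\sqrt a,b/4]$ contains a wide interval.
- A mode *occurs* in a wide interval if it equals $I(t)$ at some good time of that interval. After passing to a subsequence, the set of modes that occur does not depend on $N$. An estimate valid in such a mode then holds along a sequence $t\downarrow0$, so (F1) applies.

### 3.3. The normal form of a mode

Given vectors $b_i(t)$ and scalar weights $\nu_i(t)$, indexed by $i\in I$, we write $b_\nu=\sum_i\nu_ib_i$.

**Lemma 3.3.** *Let the $b_i$ be analytic germs. The module of analytic weights with $\sum_i\nu_i=0$ has a basis $(\nu^j)$ such that each $b_{\nu^j}$ is either zero or equal to $t^{k_j}u_j(t)$, where the $u_j$ are analytic and orthonormal. The same holds for formal power series.*

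*Proof.* Start from any basis, and choose $\nu^1$ in it such that $k_1=\operatorname{ord}b_{\nu^1}$ is least. If $k_1=\infty$, we are done. Otherwise, divide $\nu^1$ by the unit $|t^{-k_1}b_{\nu^1}|$ to obtain $u_1$. Replace every other $\nu^j$ by $\nu^j-t^{-k_1}\langle b_{\nu^j},u_1\rangle\nu^1$, and repeat with these remaining weights. ∎

Now let $c$ be any analytic germ with $c(0)=p$, and let $\alpha\ge1$ be an integer. Suppose that
$$y:=\tilde x-c=O(t^\alpha)\quad\text{on a wide interval.}\tag{5}$$
In the frame that moves with $c$, the energy and its pieces are
$$H=F+\langle\dot c,y\rangle,\qquad h_i(t,y)=f_i(c(t)+y)+\langle\dot c(t),y\rangle=a_i(t)+\langle b_i(t),y\rangle+q_i(t,y).$$
Here $b_i=\nabla f_i(c)+\dot c$, and $q_i$ is analytic and vanishes to second order at $y=0$. Along the curve,
$$q_i=O(|y|^2),\qquad \tfrac{d}{dt}q_i=O(|y|^2+|y||\dot y|).\tag{6}$$

**Lemma 3.4.** *There is an integer $\alpha_0(c)$ with the following property. Assume (5), and put*
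$$\sigma=\begin{cases}1&\text{if }\alpha<\alpha_0(c),\\0&\text{otherwise,}\end{cases}\qquad\rho=|y|+\sigma t^\alpha+\varepsilon .$$
*For every mode $I$ that occurs, there are analytic weights $(\mu_i)_{i\in I}$ of sum one such that, writing $\sum_i\mu_ih_i=e_I(t)-\langle g_I(t),y\rangle+q_I(t,y)$, we have at good times in mode $I$*
$$H=e_I-\langle g_I,y\rangle+q_I+\varepsilon,\tag{7}$$
$$\dot y=g_I+O(\rho+t|g_I|).\tag{8}$$
*Relation (7) also holds after differentiation in time. If $\sigma=0$, each of the germs $g_I$ and $e_I-e_J$ either has order less than $\alpha$ or vanishes identically.*

*Proof.* By (3), we have $h_i=H+\varepsilon$ for $i\in I$, and likewise for the time derivatives. This gives (7) for any analytic weights of sum one. By (4), at each good time in mode $I$ there are convex weights $\lambda$ with
$$\dot y=-b_\lambda+O(|y|)+\varepsilon.\tag{9}$$

Fix $i_0\in I$ and apply Lemma 3.3, with $k_j=\infty$ when $b_{\nu^j}=0$. Call $j$ *rigid* if $k_j<\alpha$. Let $P(t)$ be the orthogonal projection onto the complement of the rigid vectors $u_j(t)$.

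The vector $\lambda-\mathbf 1_{i_0}$ is a combination of the $\nu^j(t)$ with bounded coefficients. We choose $\alpha_0(c)$ larger than all finite $k_j$, so that $b_{\nu^j}=O(\sigma t^\alpha)$ when $j$ is not rigid. Then (9) yields
$$P\dot y=-Pb_{i_0}+O(\rho).$$

If $j$ is rigid, put $\phi_j=-t^{-k_j}a_{\nu^j}$. The weights $\nu^j$ have sum zero, so
$$t^{-k_j}h_{\nu^j}=\langle u_j,y\rangle-\phi_j+t^{-k_j}q_{\nu^j}$$
is negligible in mode $I$, and so is its time derivative. Since $t^{-k_j}|y|=O(t)$, we first obtain $\phi_j=O(t^\alpha)$, so that $\phi_j$ is analytic by (F1). The derivative and (6) then give
$$\langle u_j,\dot y\rangle=\dot\phi_j+O(\rho+t|\dot y|).$$
Set $g=-Pb_{i_0}+\sum_{j\text{ rigid}}\dot\phi_ju_j$. Combining the components and absorbing $t|\dot y|$, we get
$$\dot y=g+O(\rho+t|g|).\tag{10}$$

It remains to replace $g$ by a vector of the form $-b_\mu$. Write $g+b_{i_0}=\sum_{j\text{ rigid}}\beta_ju_j$. By (9) and (10), $\beta_j=O(t^{k_j}+t|g|)$ in mode $I$. By (F1), each germ $\beta_j$ is therefore $O(t^{k_j})$ or $O(t|g|)$. Let
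$$\mu=\mathbf 1_{i_0}-\sum_{j\text{ rigid},\ \operatorname{ord}\beta_j\ge k_j}t^{-k_j}\beta_j\,\nu^j .$$
Then $g_I=-b_\mu=g+O(t|g|)$, and (8) follows.

For fixed $c$, this construction depends only on $I$ and on the set of rigid indices. As $\alpha$ varies, it produces only finitely many germs $g_I$ and $e_I-e_J$. We take $\alpha_0(c)$ larger than all their finite orders as well. ∎

### 3.4. Gaining one Taylor coefficient

**Lemma 3.5.** *Assume (5).*

1. *There are $z^*\in\mathbb R^d$ and a wide subinterval on which $y=(z^*+o(1))t^\alpha$.*
2. *If $y=o(t^\alpha)$ in (5), then some mode that occurs has $\operatorname{ord}g_I\ge\alpha$. Moreover, there is a wide subinterval $[a,b]$ such that*
$$|y(t)|\le a^\alpha+O(\sigma t^{\alpha+1})\qquad\text{for }2a\le t\le b/4.$$

*Proof.* We consider only modes that occur. Call a mode *fast* if $\operatorname{ord}g_I\le\alpha-2$, and *slow* if $\operatorname{ord}g_I\ge\alpha$. A *window* is a subinterval of the form $[t,2t]$. Put
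$$z=\frac y{t^\alpha},\qquad n_I=\min(\operatorname{ord}g_I,\alpha-1),\qquad \psi_I=\frac{H-e_I+\alpha|y|^2/(2t)}{t^{\,n_I+\alpha}} .$$
By (7), there is $M$ such that $|\psi_I|\le M-1$ at good times in mode $I$. Let $\bar\psi_I$ be $\psi_I$ truncated to $[-M,M]$.

**Part I: fast modes are rare.** Consider a good time in mode $J$ at which $|\psi_I|\le M$. By (7),
$$e_J-e_I=O\big(t^\alpha(t^{n_I}+|g_J|)\big).\tag{11}$$
Differentiate (7), and bound $\dot e_J-\dot e_I$ and $\dot g_J$ by (F1). Together with (6) and (8), this gives
$$\frac d{dt}\Big(H-e_I+\frac{\alpha|y|^2}{2t}\Big)=-(1+O(t))|g_J|^2+O\big(t^{\alpha-1}(t^{n_I}+|g_J|)\big).$$
If $J$ is fast, then $t^{\alpha-1}|g_J|=O(t|g_J|^2)$. Otherwise $|g_J|=O(t^{n_I})$. In both cases,
$$t\dot\psi_I\le-\tfrac12\,t^{\,1-n_I-\alpha}|g_J|^2+C.\tag{12}$$

Suppose that $I$ is fast. By (12), the derivative of $\bar\psi_I$ is at most $C/t$ at good times, and at most $-1/(Ct^2)$ in mode $I$. Since $\bar\psi_I$ is bounded, mode $I$ occupies a time $O(t^2)$ in the window $[t,2t]$. Every window therefore contains good times whose mode is not fast.

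**Part II: the rescaled curve settles.** Let $I$ be a mode that is not fast, so that $n_I=\alpha-1$. We claim that, at every good time with $|\psi_I|\le M$,
$$t\dot\psi_I\le-\tfrac14|t\dot z|^2+Ct.\tag{13}$$
Let $J$ be the current mode. If $J$ is fast, then $|t\dot z|=(1+o(1))\,t^{1-\alpha}|g_J|\to\infty$, and (13) follows from (12).

If $J$ is not fast, write $g_J=t^{\alpha-1}(v_J+O(t))$ with $v_J\in\mathbb R^d$. By (8),
$$t\dot z=v_J-\alpha z+O(t).\tag{14}$$
By (11), the germ $\kappa=t^{1-2\alpha}(e_J-e_I)$ is analytic. Up to negligible terms, $\psi_I$ has the same value and derivative as
$$\kappa-\langle t^{1-\alpha}g_J,z\rangle+\tfrac\alpha2|z|^2+t^{1-2\alpha}q_J .$$
Hence $t\dot\psi_I=\langle\alpha z-v_J,t\dot z\rangle+O(t)=-|t\dot z|^2+O(t)$. This proves (13).

For modes that are not fast, the bounded functions $\bar\psi_I$ are thus nonincreasing up to a total error $o(1)$. Divide the interval into wide subintervals whose number tends to infinity. On one of them, say $[a,b]$, all these functions have oscillation $o(1)$.

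By Part I, some mode $I$ that is not fast occurs in $[a,b]$. For this mode, $|\psi_I|<M$ throughout $[a,b]$. Integrating (13) gives
$$\int_a^b|t\dot z|^2\,\frac{dt}t=o(1).$$
So $z$ varies by $o(1)$ on each window, and each window contains a good time with $t\dot z=o(1)$. At that time the mode $J$ is not fast, and $z=v_J/\alpha+o(1)$ by (14). The points $v_J/\alpha$ are finite in number and $z$ is continuous. Hence $z$ stays within $o(1)$ of one of them on $[a,b]$. This proves the first assertion.

**Part III: the rate.** Suppose now that $z=o(1)$. The times just found have $v_J=0$, so every window of $[a,b]$ contains a good time in a slow mode. Fix a slow mode $I$ that occurs in $[a,b]$. We have $\psi_I=o(1)$ in mode $I$, and hence on all of $[a,b]$. Therefore $G:=H-e_I=o(t^{2\alpha-1})$. At a good time in mode $J$, relation (7) now improves (11) to
$$e_J-e_I=o\big(t^{2\alpha-1}+t^\alpha|g_J|\big).\tag{15}$$

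If $J$ is not slow, then $|g_J|\ge t^{\alpha-1}/C$. Differentiating (7) as before gives
$$\dot G=-(1+o(1))|g_J|^2\le-t^{\alpha-1}|\dot y|/C.\tag{16}$$
If $J$ is slow, then (15) and (F1) give $\operatorname{ord}(e_J-e_I)\ge2\alpha$. By the last assertion of Lemma 3.4, we have $g_J=O(\sigma t^\alpha)$ and $e_J-e_I=O(\sigma t^{2\alpha})$. Hence
$$|G|+t|\dot G|=O(\rho^2)+\varepsilon,\qquad\dot y=O(\rho).\tag{17}$$

Choose a good time $t_l$ with a slow mode in each window $[2^la,2^{l+1}a]\subset[a,b]$. Let $\Lambda_l$ be the length of $y$ on $[t_l,t_{l+1}]$, and let $\rho_l=O(t_l^\alpha)$ be the supremum of $\rho$ there. Integrate $\dot G$ over this interval, using (16) and (17). The length travelled outside slow modes is $O(t_l^{1-\alpha}\rho_l^2)+\varepsilon$, and the length travelled in slow modes is $O(t_l\rho_l)$. Thus $\Lambda_l=O(t_l\rho_l)+\varepsilon$.

Since $\rho_l\le|y(t_l)|+\Lambda_l+C\sigma t_l^\alpha+\varepsilon$, we obtain
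$$\Lambda_l\le Ct_l\big(|y(t_l)|+\sigma t_l^\alpha\big)+\varepsilon .$$
The times $t_l$ grow geometrically and $\sum_lt_l=o(1)$. Summation gives
$$|y(t)|\le2|y(t_0)|+O(\sigma t^{\alpha+1})+\varepsilon\qquad\text{on }[2a,b/4].$$
As $|y(t_0)|=o(a^\alpha)$, the second assertion follows. ∎

### 3.5. From formal to exact trajectories

The following lemma is proved in Section 5.1.

**Lemma 3.6.** *Let $\hat c\in\mathbb R[[t]]^d$, and suppose that the series $f_i(\hat c)$, $i\in I$, are all equal. Suppose also that for every $\alpha$ there are formal weights $(\mu_i)_{i\in I}$ of sum one with*
$$\dot{\hat c}+\sum_{i\in I}\mu_i\nabla f_i(\hat c)\equiv0\pmod{t^\alpha}.$$
*Then $\hat c$ converges.*

*Proof of Proposition 3.2.* Put $c_0=p$. Then $\tilde x-c_0=O(t)$ on $[s_N,s_0]$.

Suppose that $\tilde x-c_{\alpha-1}=O(t^\alpha)$ on a wide interval. Lemma 3.5(1) gives a polynomial $c_\alpha=c_{\alpha-1}+z^*t^\alpha$ with $\tilde x-c_\alpha=o(t^\alpha)$ on a wide interval. Apply Lemma 3.5(2) to $c_\alpha$. Since $a^\alpha\le t^{\alpha+1}$ for $t\ge\sqrt a$, we get $\tilde x-c_\alpha=O(t^{\alpha+1})$ on a wide interval. The induction therefore continues, along nested subsequences, and the $c_\alpha$ are the truncations of a formal series $\hat c$.

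At stage $\alpha$, Lemma 3.5(2) also provides a mode $I$ for which
$$-g_I=\dot c_\alpha+\sum_{i\in I}\mu_i\nabla f_i(c_\alpha)$$
has order at least $\alpha$. In this mode, both $\tilde x-c_\alpha$ and its derivative are $O(t^\alpha)$, by (8). By (3) and (4), $\omega_I(c_\alpha,t)=O(t^\alpha)$ along a sequence $t\downarrow0$. By (3) and (F1), the germs $f_i(c_\alpha)$, $i\in I$, agree modulo $t^\alpha$.

Some set $I$ is obtained for infinitely many $\alpha$. By Lemma 3.6, $\hat c$ converges to an analytic germ $c$. For arbitrarily large $\alpha$, the subanalytic function $\omega_I(c,\cdot)$ is $O(t^\alpha)$ along a sequence $t\downarrow 0$. By (F2) it vanishes for small $t\ge0$, so $c\in\mathcal A(p)$.

Finally, take $\alpha\ge\alpha_0(c)$. We have $\tilde x-c=o(t^\alpha)$ on a wide interval, so Lemma 3.5(2) applies to $c$ with $\sigma=0$. Choose $[s_{j+1},s_j]\subset[2a,b/4]$. On this interval, $|x-c|\le a^\alpha+\varepsilon\le s_{j+1}$. On $[0,s_{j+1}]$, the bound on speeds gives $|x-c|\le(2L+1)s_{j+1}$. This contradicts the choice of the counterexamples. ∎

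**Corollary 3.7.** *For every trajectory $x$ on $[0,T]$, there is a finite subdivision of $[0,T]$ such that $x$ is analytic on each closed subinterval.*

*Proof.* Suppose that the germ of $x$ at $0$ does not belong to $\mathcal A(x(0))$. Then
$$\ell(s)=\min_{c\in\mathcal A(x(0))}\ \sup_{[0,s]}|x-c|$$
is positive for all small $s$. Choosing $s_{j+1}\le\min\big(s_j^2,\ell(s_j)/(2C_0)\big)$ contradicts Proposition 3.2. The same argument applies to the right of any time. It also applies to the left, since a reversed trajectory is a trajectory for $-f$. We conclude by compactness. ∎

### 3.6. Stability along the trajectory

We now use Assumption 2. By Corollary 3.7 and (F2), we can divide $[0,T]$ into finitely many closed *arcs* with two properties. The curve $\mathsf x$ is analytic on each arc. In the interior of each arc, every function $\operatorname{dist}(\mathsf x(t),S_i)$ is either identically zero or positive.

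Fix an arc and shift time so that it becomes $[0,\tau]$. Let $A$ be the set of indices for which the distance is zero, and let $R(t)$ be the minimum of $1$ and the other distances. By (F2), there is an integer $k\ge1$ such that
$$R(t)\ge\min(t,\tau-t)^k/C.\tag{18}$$

**Lemma 3.8.** *Let $x$ be a $\delta$-trajectory and $y=x-\mathsf x$. At almost every $t\in(0,\tau)$ with $|y(t)|+\delta<R(t)$,*
$$\frac d{dt}|y|^2\le C\big(|y|^2+\delta\big).$$

*Proof.* Put $E(t,y)=f(\mathsf x(t)+y)-f(\mathsf x(t))+\langle\dot{\mathsf x}(t),y\rangle$. For $i\in A$, define $E_i$ in the same way with $f_i$ in place of $f$. These functions are analytic and vanish at $y=0$. Hence, uniformly on the arc,
$$\partial_tE_i=O(|y|),\qquad\langle\nabla_yE_i,y\rangle=E_i+O(|y|^2).\tag{19}$$
When $|y|+\delta<R(t)$, only indices in $A$ are used. Then $-\dot y$ is within $O(\delta)$ of a convex combination of gradients $\nabla_yE_i$ for which $E_i=E+O(\delta)$. Therefore
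$$\langle y,\dot y\rangle=-E(t,y)+O(|y|^2+\delta).\tag{20}$$
It remains to prove that $E(t,y)\ge-C|y|^2$ for $|y|<R(t)$.

By (19), the derivative of $s\mapsto E(t,sy)/s$ on $(0,1]$ is at most $C|y|^2$ in absolute value. Suppose that the desired bound fails, with this constant, at a time $t_*\in(0,\tau)$. Letting $s\to0$, we find $\kappa>0$ and nonzero vectors $y_n\to0$ with $E(t_*,y_n)\le-2\kappa|y_n|$.

Start a trajectory from $\mathsf x(t_*)+y_n$ at time $t_*$. Write $y$ for its difference from $\mathsf x$, and put $r=|y|$. For a time independent of $n$, we have $r<R$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree, so (19) gives
$$\tfrac d{dt}E(t,y)=-|\dot y|^2+O(r).$$
While $r>0$, equation (20) gives $\dot r=-E/r+O(r)$. Consequently,
$$\frac d{dt}\Big(\frac Er\Big)=\frac{\dot r^2-|\dot y|^2}r+O(1)\le C.$$
For a positive time independent of $n$, it follows that $E/r\le-\kappa$ and $\dot r\ge\kappa/2$. A uniform limit of these trajectories starts at $\mathsf x(t_*)$ and separates from $\mathsf x$. Appending it to $\mathsf x$ at time $t_*$ contradicts Assumption 2. ∎

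*Proof of Theorem 1.* We stop $x$ if its distance to $\mathsf x$ reaches $1$. The estimate below shows that this does not happen for small $\delta$. All speeds are then bounded by a constant.

Consider an arc $[0,\tau]$, and suppose that $|y(0)|\le\Delta$, where $\Delta\ge\delta$ is small. Let $N$ be given by Proposition 3.2 at the initial point $p$ of the arc. By Assumption 2, the only element of $\mathcal A(p)$ is the germ of $\mathsf x$. With $k$ as in (18), define the scales by
$$s_{j+1}=s_j^{k+1},\qquad s_N^N=\Delta .$$
We claim that $|y|\le Cs_0$ on the part of the arc where $x$ is defined. This is clear if $x$ ends before time $s_0$.

Otherwise, Proposition 3.2 gives $s=s_j$, with $j<N$, such that $|y|\le C_0s^{k+1}$ on $[0,s]$. We also have $\sqrt\delta\le s_N\le s^{k+1}$. By Lemma 3.8 and Gronwall's lemma, $|y|\le Cs^{k+1}$ after time $s$, for as long as $|y|+\delta<R$. On $[s,\tau-s]$ we have $R\ge s^k/C$ by (18), so this condition persists throughout that interval when $\Delta$ is small. On $[\tau-s,\tau]$, the bound on speeds gives $|y|\le Cs$. This proves the claim, which reads
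$$|y|\le C\Delta^{1/(N(k+1)^N)} .$$
Applying this estimate to the finitely many arcs in succession proves the theorem. ∎

## 4. Extensions: noise and varying step sizes

Consider the recursion
$$x_{k+1}=x_k-\gamma_k(v_k+\xi_k),\qquad v_k\in D(x_k),$$
and put $t_k=\sum_{j<k}\gamma_j$. The next result contains Corollary 2.3.

**Corollary 4.1.** *Under Assumptions 1 and 2, suppose that $t_{K+1}\le T$ and that*
$$\Delta=|x_1-\mathsf x(0)|+\max_{k\le K}\gamma_k+\max_{k\le K}\Big|\sum_{j\le k}\gamma_j\xi_j\Big|$$
*is small enough. Then $|x_k-\mathsf x(t_k)|\le C\Delta^\theta$ for all $k\le K+1$.*

*Proof.* Let $\mathcal K$ be the closed $1$-neighborhood of $\mathsf x([0,T])$, and let $L\ge1$ bound $D$ on $\mathcal K$. Let $x$ be the curve that starts at $x_1$ and has velocity $-v_k$ on $[t_k,t_{k+1}]$. Then $x(t_k)-x_k=\sum_{j<k}\gamma_j\xi_j$.

If $x_1,\dots,x_k\in\mathcal K$, this curve is an $L\Delta$-trajectory on $[0,t_{k+1}]$. Theorem 1 gives the bound for $x_{k+1}$, and in particular $x_{k+1}\in\mathcal K$. We conclude by induction. ∎

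For example, let $\gamma_k=\gamma$ and $x_1=\mathsf x(0)$. Suppose that $(\xi_k)$ is a martingale difference sequence whose conditional variance is bounded while $x_k\in\mathcal K$. Apply Doob's inequality to the noise stopped at the first exit from $\mathcal K$. For $\pi\in(0,1)$ and $\gamma/\pi$ small, we obtain, with probability at least $1-\pi$,
$$\max_{k\le T/\gamma}|x_{k+1}-\mathsf x(k\gamma)|\le C(\gamma/\pi)^{\theta/2}.$$
With the second field of Example 2.2, this covers backpropagation on independently sampled mini-batches.

## 5. Remaining proofs

### 5.1. Proof of Lemma 3.6

We use the Briot–Bouquet theorem [12, Chapter 4]: if $\Phi$ is analytic near $(0,0)$, then every formal power series solution of the system $t\dot z=\Phi(t,z)$ with $z(0)=0$ converges.

Let $\mathcal M$ be the $\mathbb R[[t]]$-module generated by the differences of the vectors $\nabla f_i(\hat c)$, $i\in I$. Lemma 3.3 gives a basis $(t^{k_j}u_j)$ of $\mathcal M$. Fix an integer $n\ge1$ larger than all these $k_j$. Truncate the corresponding weights $\nu^j$ modulo $t^n$, and use the resulting polynomial weights to define
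$$\Gamma_j(t,x)=\sum_{i\in I}\nu_i^j(t)f_i(x).$$
The truncated weights still have sum zero, so $\Gamma_j(t,\hat c)=0$. Moreover,
$$\nabla_x\Gamma_j(t,\hat c)=t^{k_j}\big(u_j(0)+O(t)\big),$$
and these gradients generate $\mathcal M$ by Nakayama's lemma.

Fix $i_0\in I$. By hypothesis, $\dot{\hat c}+\nabla f_{i_0}(\hat c)$ belongs to $\mathcal M$ modulo every power of $t$. By Krull's intersection theorem, it belongs to $\mathcal M$. Hence there are formal series $\hat\lambda_j$ with
$$\dot{\hat c}+\nabla f_{i_0}(\hat c)+\sum_j\hat\lambda_j\nabla_x\Gamma_j(t,\hat c)=0,\qquad\Gamma_j(t,\hat c)=0.\tag{21}$$

Write
$$\hat c=c^0+t^nz,\qquad\hat\lambda_j=\lambda^0_j+t^{n-1-k_j}w_j,$$
where $c^0$ and $\lambda_j^0$ are polynomials, $z(0)=0$ and $w(0)=0$. Divide the first equation of (21) by $t^{n-1}$ and the $j$-th constraint by $t^{n+k_j}$. Let $U$ be the matrix with orthonormal columns $u_j(0)$. We obtain
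$$t\dot z+nz+Uw=t\,Q_1(t,z,w),\qquad U^\top z=t\,Q_2(t,z),\tag{22}$$
with $Q_1,Q_2$ analytic. For the terms that involve $z$ or $w$, this form follows from Taylor's formula and $n>k_j$. The remaining terms are $O(t)$ because the equations have a formal solution with $z(0)=0$ and $w(0)=0$.

Apply $t\,\frac d{dt}$ to the second equation of (22). Together with the first, this gives an analytic system in $(t,z,\zeta,w)$, where $\zeta=t\dot z$. At the origin, its differential with respect to $(\zeta,w)$ is
$$(\zeta,w)\mapsto(\zeta+Uw,\ U^\top\zeta),$$
which is invertible. By the implicit function theorem, $t\dot z=\Phi(t,z)$ with $\Phi$ analytic. Thus $z$ converges, and so does $\hat c$. ∎

### 5.2. Proof of Theorem 2

The function has a valley that brings trajectories onto an axis, followed by several repelling cusps along that axis. Each cusp turns a deviation $\epsilon$ into a power of $1/\log(1/\epsilon)$.

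Let $q=n+1$ and $h=1/(8q^2)$. Put $\phi(u,y)=\min(y^2,u^6)/(2u^2)$ for $u>0$, and $\phi(u,y)=0$ for $u\le0$. Define
$$f(s,y)=-s+\min\big(|y|,\max(-s,0)\big)-\sum_{j=1}^q\phi(jh-s,y),\qquad x_1=(-h,0).$$
For $u>0$, we have $|\partial_u\phi|\le2u^3$ and $|\partial_y\phi|\le u$ wherever these derivatives exist. Thus $f$ is locally Lipschitz and semialgebraic.

Write $u_j=\max(jh-s,0)$. For $s\ge-2h$, we have $\sum_ju_j\le1/2$ and $\sum_j2u_j^3\le1/2$. In this region, the first coordinate of every element of $-\partial f$ lies in $[1/2,5/2]$.

**The flow.** While $0<|y|<-s$, we have $\frac d{dt}|y|\le-1/2$. Every solution that starts near $x_1$ therefore reaches the axis while $s<0$, and stays on it until $s=0$. In the strip $jh<s<(j+1)h$, for $0\le j<q$,
$$|\dot y|\le|y|\sum_{i>j}u_i^{-2}.$$
The coefficient is bounded away from the right end of the strip. By Gronwall's lemma and continuity, the solution stays on the axis across each strip. It also stays there for $s>qh$, where $f=-s$. On the axis, $\dot s=1$ almost everywhere. This proves the first assertion, with $\mathsf x(t)=(t-h,0)$.

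**The iterates.** Use the subgradient $(-1,0)$ until the last iterate with $s<0$. At that iterate, use the subgradient $(-1,-1)$. The next iterate has $y=\gamma$ and $0\le s<\gamma$. From then on, for any choice of subgradients, $y_k$ is nondecreasing and
$$y_{k+1}\ge(1+\gamma/u_j^2)\,y_k\qquad\text{whenever }y_k<u_j^3 .\tag{23}$$

Set $\epsilon_0=\gamma$ and, for $j\ge1$,
$$\ell_j=\frac1{24\log(1/\epsilon_{j-1})},\qquad\epsilon_j=\ell_j^3 .$$
For small $\gamma$ and all $j\le q$, we have $15\gamma\le\ell_j\le h/2$ and $\gamma\le4\ell_j^2$. We claim that $y_k\ge\epsilon_j$ once $s_k\ge jh$. This holds for $j=0$.

Assume that it holds for $j-1$. At least $\ell_j/(3\gamma)$ consecutive iterates have $u_j\in[\ell_j,2\ell_j]$. If one of them has $y_k\ge\ell_j^3$, the claim holds for $j$. Otherwise (23) applies at each of them, and multiplies $y_k$ by at least $\exp(\gamma/(8\ell_j^2))$. After these steps,
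$$y_k\ge\epsilon_{j-1}\exp\big(1/(24\ell_j)\big)=1\ge\epsilon_j ,$$
so the claim holds for $j$ in this case too.

After $K=\lfloor1/\gamma\rfloor$ steps we have $s_{K+1}>qh$, and hence $y_{K+1}\ge\epsilon_q$. By induction, $\log(1/\epsilon_j)=O(\log^{(j+1)}(1/\gamma))$. Therefore
$$1/\epsilon_q=O\big((\log^{(n+1)}(1/\gamma))^3\big)=o\big(\log^{(n)}(1/\gamma)\big),$$
which proves the second assertion. ∎
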